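# No computable data bound for learning distributional lattice grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional lattice grammars are built from exemplar strings, contexts, and grammaticality judgements about their combinations. Clark (2010) asked whether they can be learned from data polynomial in the size of the grammar, and suggested that difficult regular languages might be handled with fewer exemplars than his convergence proof requires. We give two negative answers. For learners that use membership queries and halt on every target in the class, the total length of a characteristic sample has no computable bound, even for finite languages over two letters. Moreover, over a fixed alphabet of sixteen letters and for all large $n$, there is an $n$-state regular language for which every such grammar with correct judgements needs $(n/3)^n$ exemplars, whichever contexts it uses; $n^n+16$ always suffice.

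## 1 Introduction

A guarantee that a learner does little work on each example says nothing about how much it must read (Pitt, 1989). For grammar induction we therefore want a bound on the data as well as on the update time. De la Higuera (1997) showed that context-free grammars have no polynomial data bound, because two small grammars can agree on all short strings without being equivalent. Recently Kuriyama (2026) has given exponential lower bounds for distributional learning from positive data alone. Butoi and Cotterell (2026) study uncomputable sample bounds for a different task, that of generating from infinite context-free languages.

One might hope to escape such results with a representation whose primitives are observable. The distributional lattice grammars (DLGs) of Clark (2010) are designed in this way; see Yoshinaka (2019) for related work on conjunctive grammars. A DLG consists of exemplars $K$, contexts $F$, and a table of judgements, so the grammar contains its own evidence. Clark gives a learning algorithm that uses positive examples and membership queries and has polynomial update time. He closes with two problems. The first is to bound the data by a polynomial in the size of the representation. The second concerns automata with exponentially many congruence classes, for which he proposes learning with an "insufficient" $K$, too small to exhibit the whole lattice. To our knowledge both have remained open.

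We show that the first aim cannot be met, in the usual sense of characteristic samples, even if "polynomial" is replaced by "computable". The learner may use any hypotheses and any amount of time, provided it halts on the languages of the class. We borrow from de la Higuera the plan of finding two targets that agree on short strings. Here, however, both targets are *finite*, and both grammars already have all the exemplars that their lattices need. Nothing comparable happens for context-free grammars, where the strings of a finite language are at most exponentially long in the size of the grammar.

The second aim cannot be met within the formalism either. We construct small automata for which no choice of contexts gives a correct grammar with few exemplars.

Sections 2 and 3 fix the definitions. Section 4 shows how a language can force contexts into all of its grammars, and proves the bound on exemplars. Section 5 simulates trellis automata by small DLGs, and Sections 6 and 7 derive the bound on data.

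## 2 Basic definitions

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. A context is a pair of strings $f=(l,r)$, and $f\odot u=lur$. We extend $\odot$ and concatenation to sets. The members of a language $L$ are its *sentences*. A context $f$ *accepts* $u$ if $f\odot u\in L$, and *rejects* it otherwise.

Given $L$ and a finite set of contexts $F$, we define for $X\subseteq F$ and $U\subseteq\Sigma^*$

$$\|X\|=\{u\in\Sigma^* : X\odot u\subseteq L\},\qquad \rho(U)=\{f\in F : f\odot U\subseteq L\}.$$

We omit braces around singletons. Both maps reverse inclusions, and $\rho(\emptyset)=F$.

## 3 Lattice grammars

We restate Clark's definition, identifying each concept with its set of contexts.

**Definition 1.** Let $K\supseteq\Sigma\cup\{\lambda\}$ be a finite set of strings and $F\ni(\lambda,\lambda)$ a finite set of contexts. The grammar $G=\langle K,L,F\rangle$ consists of $K$, $F$ and the data $D=L\cap(F\odot KK)$. These determine the operations

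$$\mathrm{cl}_K(X)=\rho(\|X\|\cap K),\qquad X\circ_K Y=\rho\big((\|X\|\cap K)(\|Y\|\cap K)\big).$$

Put $\phi(w)=\rho(w)$ if $|w|\le1$, and otherwise

$$\phi(w)=\mathrm{cl}_K\Big(\bigcup_{uv=w,\ u,v\ne\lambda}\phi(u)\circ_K\phi(v)\Big).$$

Then $L(G)=\{w:(\lambda,\lambda)\in\phi(w)\}$, and $G$ is a *DLG for* $L$ if $L(G)=L$. Its *size* is the number of symbols needed to list $K$, $D$ and $F$.

Thus, as in Clark's algorithm, the data are always correct judgements about $L$. Both operations are monotone, and $\mathrm{cl}_K$ is a closure operator that fixes every $\phi(w)$.

The definition also makes sense for $K=\Sigma^*$, which gives the *limit grammar*. Clark's class $\mathcal L_{\rm DLG}$ consists of the languages $L$ such that $L(\langle\Sigma^*,L,F\rangle)=L$ for some finite $F$. We call $\langle K,L,F\rangle$ *saturated* if its two operations equal those of the limit grammar. Adding exemplars to a saturated grammar changes neither operation, and a language with a saturated DLG is in $\mathcal L_{\rm DLG}$.

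We write $[w]=\|\phi(w)\|$ for the set of strings that have all the contexts predicted for $w$. We say that $w$ *stands for* a set $U$ if $\rho(U)\subseteq\phi(w)$. In that case any $f\in F$ that accepts all of $U$ belongs to $\phi(w)$, and so $[w]\subseteq\|f\|$. The first lemma says that valid inferences are made whatever the exemplars are.

**Lemma 1.** *For any $K$, a letter stands for every set that contains it. If $u,v\neq\lambda$, then $uv$ stands for every superset of $[u][v]$.*

*Proof.* If $x\in U$ is a letter, then $\rho(U)\subseteq\rho(x)=\phi(x)$. If $U\supseteq[u][v]$, then $\rho(U)\subseteq\phi(u)\circ_K\phi(v)\subseteq\phi(uv)$. □

**Lemma 2** (Clark, 2010, Lemma 8). *For all $L$ and $F$, $L(\langle\Sigma^*,L,F\rangle)\subseteq L$.*

*Proof.* We show $\phi(w)\subseteq\rho(w)$ by induction on length. For each split $w=uv$ we have $u\in[u]$ and $v\in[v]$, so $\phi(u)\circ_{\Sigma^*}\phi(v)\subseteq\rho(w)$. Finally $\mathrm{cl}_{\Sigma^*}$ fixes $\rho(w)$. □

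## 4 Forced contexts

A large syntactic monoid does not by itself imply a large grammar. We are free to choose contexts that ignore most of the monoid, and a small $K$ may make wrong predictions about substrings that do no harm to the language. A lower bound must exclude both possibilities. Our tool is the following lemma, which assumes nothing about saturation.

**Lemma 3.** *Let $G$ be a DLG for $L$, let $x$ be a letter, and let $u\ne\lambda$ stand for $U$. If some context accepts $x$ and rejects $u$, then some context in $F$ accepts $x$ and rejects a member of $U$.*

*Proof.* Otherwise $\phi(x)=\rho(x)\subseteq\rho(U)\subseteq\phi(u)$. We claim that $\phi(lxr)\subseteq\phi(lur)$ for all $l,r$, by induction on $|lr|$. Since $x$ is a letter, each split of $lxr$ has $x$ wholly within one part. Replacing it by $u$ gives a split of $lur$, and the claim follows from the inductive hypothesis and monotonicity. As $L(G)=L$, every context that accepts $x$ then accepts $u$, a contradiction. □

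We use Lemmas 1 and 3 alternately. Contexts known to be in $F$ tell us what longer strings stand for, and those strings force further contexts into $F$.

### 4.1 The language

Fix $k\ge2$ and put $k_1=k$, $k_2=k+1$ and $m=k_1k_2$. The letters of $\Theta=\{a,b,c,t\}$ act as partial injections on the integers modulo $m$:

- $a$ adds one;
- $b$ exchanges $0$ and $1$ and fixes the rest;
- $t$ fixes $0$ and is undefined elsewhere;
- $c$ is nowhere defined.

Strings act from left to right. With further letters $d,e_1,e_2,y_1,y_2,y_3$ we define six languages:

$$
\begin{aligned}
B_1&=\{a,b\}^*\cup\{d,y_1\},\\
B_2&=ta^*\cup\{d,y_2\},\\
B_3&=\{a,t\}^*\cup\{y_3\},\\
C_i&=\{w\in\{a,t\}^*: k_i \text{ divides } |w|\}\\
&\quad\cup\{w\in d\{a,t\}^*: k_i \text{ does not divide } |w|\}\cup e_i\{a,t\}^*\qquad(i=1,2),\\
R&=\{w\in\Theta^*: w\text{ does not map }0\text{ to }0\}.
\end{aligned}
$$

Each of these languages $J$ has its own marker letter $\#_J$, and $L=\bigcup_J\#_JJ$. There are sixteen letters in all. A deterministic automaton needs $m+1$ states for $R$, $2k_i+O(1)$ for $C_i$, and a constant number for everything else. So $L$ has a DFA with $m+4k+O(1)$ states.

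In the next three lemmas $\langle K,L,F\rangle$ is an arbitrary DLG for this language. We write $A_j=\{a^i: i\equiv j \pmod m\}$.

**Lemma 4.** *$F$ contains contexts $\beta_1,\beta_2,\beta_3$ with $\|\beta_i\|=B_i$. Moreover $[a^j]\subseteq A_j$ for $j\ge1$, and $[ta^j]\subseteq tA_j$ for $j\ge0$.*

*Proof.* The only context that accepts $y_i$ is $\beta_i=(\#_{B_i},\lambda)$, and it rejects $c$. Lemma 3 with $u=c$ gives $\beta_i\in F$. It follows that $[d]\subseteq B_1\cap B_2=\{d\}$.

We prove by induction on $j\geq1$ that $[a^j]\subseteq A_j$, and that for $i=1,2$ there is a context $\gamma_{ij}\in F$ which accepts $w\in\{a,t\}^*$ exactly when $|w|\equiv j\pmod{k_i}$.

By Lemma 1, and the inductive hypothesis if $j>1$, the string $da^{j-1}$ stands for $dA_{j-1}$. The contexts that accept $e_i$ are the pairs $(\#_{C_i},r)$ with $r\in\{a,t\}^*$. Such a context rejects all of $dA_{j-1}$ if $k_i$ divides $j+|r|$, and accepts all of it otherwise. By Lemma 3, $F$ contains one of the first kind, and this serves as $\gamma_{ij}$.

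Next, $a^j$ stands for $A_j$: either it is a letter, or $[a][a^{j-1}]\subseteq A_1A_{j-1}\subseteq A_j$. Since $k_1$ and $k_2$ are coprime,

$$\|\{\beta_1,\beta_3,\gamma_{1j},\gamma_{2j}\}\|=A_j.$$

Hence $[a^j]\subseteq A_j$, which completes the induction.

Similarly $\|\{\beta_2,\beta_3,\gamma_{1,j+1},\gamma_{2,j+1}\}\|=tA_j$. The letter $t$ stands for $tA_0$, so $[t]\subseteq tA_0$. For $j\ge1$ it follows that $ta^j$ stands for $tA_j$, and so $[ta^j]\subseteq tA_j$. □

**Lemma 5.** *For all residues $p,q$ there is a context $\pi_{pq}\in F$ with*

$$\|\pi_{pq}\|=\{v\in\Theta^*: v\text{ does not map }p\text{ to }q\}.$$

*Proof.* Choose $i,j\ge1$ with $i\equiv-p$ and $j\equiv q \pmod m$. By Lemmas 1 and 4, $u=a^ita^j$ stands for $U=A_itA_j$. Every member of $U$ maps $p$ to $q$ and is undefined elsewhere.

The contexts that accept $c$ are the pairs $(\#_Rl,r)$ with $l,r\in\Theta^*$. One of them, $(\#_Ra^p,a^{m-q})$, rejects $u$. By Lemma 3, $F$ contains one that rejects a member of $U$. For this context, $l$ maps $0$ to $p$ and $r$ maps $q$ to $0$. As $r$ is injective, $lvr$ maps $0$ to $0$ exactly when $v$ maps $p$ to $q$. □

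The grammar is now obliged to keep track of entire permutations.

**Lemma 6.** $|K|\ge m!$.

*Proof.* For $w\in\{a,b\}^+$ let $E_w$ be the set of strings in $\{a,b\}^*$ that act as the same permutation as $w$. Then

$$E_w=\big\|\{\beta_1\}\cup\{\pi_{pq}: w\text{ does not map }p\text{ to }q\}\big\|.$$

Since $E_uE_v\subseteq E_{uv}$, Lemma 1 and induction on length give $[w]\subseteq E_w$.

Suppose that $K\cap E_w=\emptyset$. Then $\phi(w)=\mathrm{cl}_K(\phi(w))=\rho(\emptyset)$, so $w$ stands for the empty set. But $\beta_2$ accepts $y_2$ and rejects $w$, which contradicts Lemma 3. So $K$ meets every $E_w$. There are $m!$ of these disjoint sets, because $a$ and $b$ generate the symmetric group. □

### 4.2 The bound

**Theorem 1.** *Over an alphabet of sixteen letters, for all sufficiently large $n$, there is a language with a DFA of at most $n$ states such that every DLG for it has at least $(n/3)^n$ exemplars. Conversely, every language with a complete $n$-state DFA over $\Sigma$ has a DLG with at most $n^n+|\Sigma|$ exemplars and $n^3+1$ contexts.*

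*Proof.* Take the largest $k$ for which the automaton above has at most $n$ states. Then $n-m=O(\sqrt n)$, so for large $n$

$$m!\ \ge\ n!/n^{\,n-m}\ \ge\ (n/3)^n .$$

The converse quantifies Clark's observation that regular languages have DLGs. Choose a string $l_p$ leading to each reachable state $p$. Whenever possible, choose a string $r_{qq'}$ accepted from $q$ but not from $q'$. Let $F$ consist of $(\lambda,\lambda)$ and all pairs $(l_p,r_{qq'})$. If $\rho(u)\subseteq\rho(u')$, then every context that accepts $u$ accepts $u'$. Let $K$ contain $\Sigma$ and a shortest string for each transformation of the states that is induced by some string. Then $\mathrm{cl}_K(\rho(u))=\rho(u)$ and $\rho(u)\circ_K\rho(v)=\rho(uv)$ for all $u,v$, so $\phi=\rho$. □

Consider any learner that outputs DLGs in time polynomial in its input. On these languages it must read $n^{\Omega(n)}$ symbols before it has time to write down a correct grammar. Yet a DFA for them can be learned in polynomial time from membership queries and a small representative sample (Angluin, 1981).

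## 5 Generative power of small grammars

Theorem 1 concerns languages that have no small DLG. We now construct languages that do have one, and that will nevertheless be hard to learn.

A *trellis automaton* $\mathcal T$ (Čulik et al., 1984) has an input alphabet $I$, a finite set of states $Q$, accepting states $H\subseteq Q$, a map $\iota:I\to Q$, and a partial map $\delta:Q\times Q\to Q$. The state of a nonempty string is given by

$$\tau(a)=\iota(a),\qquad \tau(awb)=\delta(\tau(aw),\tau(wb))\qquad(a,b\in I).$$

A string is *live* if its state is defined, and *accepted* if its state is in $H$. Nonempty substrings of live strings are live. We write $L(\mathcal T)$ for the set of accepted strings.

It is easy to make the states observable by attaching markers to them. The difficulty is saturation: a state may first occur on an enormously long string, and the grammar needs a short exemplar for it. We supply dummy letters for this purpose. They imitate a long string for one step of the computation and then take no further part, so they preserve finiteness.

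### 5.1 Construction

There is a *dummy* letter $\langle p,q,i\rangle$ for all $p,q\in Q\cup\{\bot\}$ and $i\in\{1,2\}$. Here $\bot$ means undefined, and $\delta$ is undefined on it. For $q\in Q$ let

$$
\begin{aligned}
T_q&=\{w\in I^+:\tau(w)=q\}\cup\{\langle p,p',i\rangle:\delta(p,p')=q\},\\
P_q&=T_qI\cup\{\text{dummies with first component }q\},\\
S_q&=IT_q\cup\{\text{dummies with second component }q\}.
\end{aligned}
$$

Apart from the dummies, this is the usual translation of a trellis automaton into a conjunctive grammar (Okhotin, 2004). Let $\mathcal A$ be the indexed family of these $3|Q|$ languages. It has two properties.

**(P1)** If $\delta(p,q)=s$, then $P_p\cap S_q\subseteq T_s$. Indeed, a member of the intersection is either a dummy $\langle p,q,i\rangle$, or a string in $I^+$ whose longest proper prefix and suffix have states $p$ and $q$.

**(P2)** Let $w\in I^+$ with $|w|\ge2$. Let $p$ and $q$ be the states, possibly $\bot$, of its longest proper prefix and suffix, and put $w^{(i)}=\langle p,q,i\rangle$. Then $w$ and $w^{(i)}$ belong to the same members of $\mathcal A$. This is immediate from the definitions.

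Let $\Gamma$ consist of $I$, the dummies, a marker $\#_A$ for each $A\in\mathcal A$, and one more letter $\flat$. Put $T_H=\bigcup_{q\in H}T_q$, and let $\Delta_H$ be the set of dummies in $T_H$. Define

$$M_1=\flat\flat\Delta_H\cup\bigcup_{A\in\mathcal A}\#_AA,\qquad M_2=\flat\flat T_H\cup\bigcup_{A\in\mathcal A}\#_AA.$$

We now pass to two letters. Let $h:\Gamma^*\to\{0,1\}^*$ be an injective homomorphism whose codewords have a common length of at least two, and begin and end with $0$. Let $z$ be a binary string that begins and ends with $1$ and contains every member of $h(\Gamma^2)$ as a substring. Our two languages are

$$L_j=h(M_j)\cup\{z\}\qquad(j=1,2).$$

Then $L_1\subseteq L_2$, and

$$L_2\setminus L_1=h(\flat\flat L(\mathcal T)).\tag{1}$$

Both languages are decidable uniformly in $\mathcal T$. Both are finite if $\mathcal T$ has finitely many live strings.

The sentence $z$ allows us to pick out individual strings. Let $Z_1$ consist of

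- the letters $0$ and $1$,
- the nonempty proper prefixes of $z$,
- the nonempty suffixes of the codewords, and
- the nonempty suffixes of the strings $h(\flat\xi)$, where $\xi$ is a dummy.

Comparing lengths and first letters shows that $h(x)\in Z_1$ exactly when $x$ is a letter of $\Gamma$ or has the form $\flat\xi$. In particular $h(\flat\flat)\notin Z_1$. Let $Z_2=Z_1\cup\{h(\flat\flat)\}$.

Each $u\in Z_2$ is a proper substring of $z$, so we can fix a context $f_u$ with $f_u\odot u=z$. Every string $f_u\odot v$ begins or ends with $1$, and is therefore a sentence only if it is $z$. For $A\in\mathcal A$ let $f_A=(h(\#_A),\lambda)$. In both languages we then have

$$\|f_u\|=\{u\},\qquad \|f_A\|=h(A).$$

Finally let $G_j=\langle K,L_j,F_j\rangle$, where

$$
\begin{aligned}
F_j&=\{(\lambda,\lambda)\}\cup\{f_A:A\in\mathcal A\}\cup\{f_u:u\in Z_j\},\\
K&=\{\lambda,z,zz\}\cup Z_2\cup h(\Gamma^2).
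\end{aligned}
$$

These grammars can be computed from $\mathcal T$. They have the same exemplars, and $F_2$ has just one more context than $F_1$.

### 5.2 Correctness

**Lemma 7.** *For every set of exemplars $K'$, including $\{0,1\}^*$, we have $L_j\subseteq L(\langle K',L_j,F_j\rangle)$.*

*Proof.* Every member of $Z_j$ is a letter or the concatenation of two members of $Z_j$. By Lemma 1 and induction on length, each $u\in Z_j$ stands for $\{u\}$, and so $[u]\subseteq\|f_u\|=\{u\}$.

Next we show that $[h(x)]\subseteq h(A)$ whenever $x\in A\in\mathcal A$, by induction on $|x|$. If $|x|=1$, then $h(x)\in Z_j$ and we are done. Suppose $|x|\ge2$. If $A=P_q$, then $x=x'a$ with $x'\in T_q$ and $a\in I$, and

$$[h(x')][h(a)]\subseteq h(T_qI)\subseteq\|f_A\|,$$

so Lemma 1 applies. The case $A=S_q$ is symmetric. If $A=T_s$, then $x\in P_p\cap S_q$ for some $p,q$ with $\delta(p,q)=s$. The two cases just proved and (P1) give $[h(x)]\subseteq h(P_p)\cap h(S_q)\subseteq h(T_s)$.

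By Lemma 1 it remains to give each sentence a split $u\cdot v$ with $[u][v]\subseteq L_j$. We split $z$ before its last letter, and $h(\#_Ax)$ as $h(\#_A)\cdot h(x)$. For $\xi\in\Delta_H$ we split $h(\flat\flat\xi)$ as $h(\flat)\cdot h(\flat\xi)$. When $j=2$, the remaining sentences are split as $h(\flat\flat)\cdot h(x)$, with $x\in T_q$ and $q\in H$. In every case the inclusion follows from what we have proved. □

**Lemma 8.** *$G_j$ is a saturated DLG for $L_j$.*

*Proof.* Fix $j$. We assign to each binary string $u$ a nonempty set $s(u)\subseteq K$ such that, for all $u$ and $v$,

$$\rho(s(u))=\rho(u),\qquad \rho(s(u)s(v))\subseteq\rho(uv).\tag{2}$$

This suffices. If $u\in\|X\|$ and $v\in\|Y\|$, then $s(u)\subseteq\|X\|\cap K$ and $s(v)\subseteq\|Y\|\cap K$. Hence $\mathrm{cl}_K(X)\subseteq\rho(u)$ and $X\circ_KY\subseteq\rho(uv)$. Intersecting over all such $u$ and $v$ shows that the values of the two operations are contained in those of the limit grammar. The reverse inclusions always hold, so $G_j$ is saturated. Lemmas 2 and 7 then give $L(G_j)=L_j$.

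We define $s(u)$ by the first of the following cases that applies.

- **(a)** If $\rho(u)=\emptyset$, then $s(u)=\{zz\}$.
- **(b)** If $\rho(u)=\{(\lambda,\lambda)\}$, then $s(u)=\{z\}$.
- **(c)** If $u=h(w)$ with $w\in I^+$ and $|w|\ge2$, then $s(u)=\{h(w^{(1)}),h(w^{(2)})\}$.
- **(d)** Otherwise $s(u)=\{u\}$.

In case (d), either $u\in Z_j$, or $u=h(x)$ with $x\in A\in\mathcal A$ and $|x|\le2$. So $s(u)\subseteq K$ in every case.

A context in $F_j$ accepts only members of $h(\Gamma^+)$ and nonempty substrings of $z$. Thus $\rho(zz)=\emptyset$, and $\lambda$ falls under (a), so no $s(u)$ contains $\lambda$. Also $\rho(z)=\{(\lambda,\lambda)\}$. In case (c), $u$ is not in $Z_j$, none of the three strings is a sentence, and a context that picks out a single string cannot accept both members of $s(u)$. Together with (P2), these observations prove the first half of (2).

For the second half, suppose first that $u$ or $v$ falls under (a) or (b). Then the strings in $s(u)s(v)$ are longer than $z$ and begin or end with $1$, so $\rho(s(u)s(v))=\emptyset$. If both fall under (d), there is nothing to prove.

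In the remaining case one of them is a string $h(w)$ under (c), and the other falls under (c) or (d). Let $f\in\rho(s(u)s(v))$. The product has at least two elements, so $f$ is $(\lambda,\lambda)$ or some $f_A$. Take an element of the product that uses $\xi=w^{(1)}$ in place of $w$. It begins or ends with $h(\xi)$, so it is not $z$. It is therefore $h(x)$, where $x$ belongs to $M_j$ or to $A$ respectively, has length at least two, and begins or ends with $\xi$. With $a\in I$ and $B\in\mathcal A$, the only possibilities are

$$\xi a\in P_q,\qquad a\xi\in S_q,\qquad \#_B\,\xi\in M_j,\qquad \#_{S_q}a\xi\in M_j,\qquad \flat\flat\xi\in M_j.$$

Each contains exactly one dummy, so the other factor falls under (d) and has not been altered. By (P2), replacing $\xi$ with $w$ preserves each of these memberships, except for $\flat\flat\xi\in M_1$. That exception cannot occur: it requires $u=h(\flat\flat)$, which falls under (a) when $j=1$. Hence $f$ accepts $uv$. □

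## 6 Learning model

A *learner* is an algorithm that receives a finite sequence of sentences of a target $L\subseteq\{0,1\}^*$, asks membership queries about $L$, and outputs a hypothesis. We require only that it halts whenever $L\in\mathcal L_{\rm DLG}$. Hypotheses may be written in any formalism, and there is no restriction on the number or length of the queries. Every algorithm with polynomial update time is a learner in this sense.

Following de la Higuera (1997), a finite set $S\subseteq L$ is a *characteristic sample* for a learner and $L$ if the hypothesis is correct on every finite sequence of sentences that includes $S$. We measure $S$ by the total length of its strings.

We measure $L$ by the size of its smallest *saturated* DLG. This favours the learner, since every exemplar needed to reach the limit is counted in the size of the target. A lower bound for this measure also holds for the size of the smallest DLG.

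## 7 Lower bound on data

By (1), we need an automaton whose first accepted string is very long, but which has only finitely many live strings. We use two known results about programs run without input.

**Fact 1.** *From a program one can compute a trellis automaton that accepts some string if and only if the program halts.*

Trellis automata effectively recognise the linear context-free languages and are effectively closed under intersection (Čulik et al., 1984; Okhotin, 2004). The fact follows by the standard reduction through Post's correspondence problem.

**Fact 2** (Kari, 1992). *From a program one can compute a finite set of Wang tiles, in which a tile is determined by its north and west colours, that tiles the plane if and only if the program does not halt.*

We regard such a tile set as a trellis automaton. Let $I=Q=H$ be the set of tiles, and let $\iota$ be the identity. Let $\delta(p,q)$ be the tile, if there is one, that fits with $p$ to its west and $q$ to its north. A live string is then the diagonal of a correctly tiled triangle. By compactness, there are finitely many live strings if the program halts, and live strings of every positive length if it does not.

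**Lemma 9.** *Let $\theta$ be a total computable function from trellis automata to the natural numbers. There is a trellis automaton $\mathcal T$ with finitely many live strings that accepts some string, but none of length at most $\theta(\mathcal T)$.*

*Proof.* Consider programs that may emit a signal while they run. For such a program $e$, Fact 1 gives an automaton $\mathcal S_e$ that accepts some string exactly when $e$ signals. Let $\mathcal N_e$ be the automaton that Fact 2 gives for $e$. Let $\mathcal T_e$ be their product, which reads pairs of letters and runs the two automata on the two tracks. A string is live, or accepted, when both of its tracks are.

By Kleene's recursion theorem there is a program $e$ that behaves as follows.

1. It computes $\theta(\mathcal T_e)$. If $\mathcal S_e$ accepts a string of at most this length, it runs forever without signalling.
2. Otherwise it signals, and searches for a string $x$ accepted by $\mathcal S_e$.
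3. It halts if $\mathcal N_e$ has a live string of length $|x|$, and runs forever otherwise.

It cannot run forever in step 1, since $\mathcal S_e$ would then accept nothing. So $\mathcal S_e$ accepts no string of length at most $\theta(\mathcal T_e)$, the signal is emitted, and the search succeeds. Nor can it run forever in step 3, since $\mathcal N_e$ would then have live strings of every positive length.

So $e$ halts. Thus $\mathcal N_e$ has finitely many live strings, one of which has length $|x|$. Pairing this string with $x$ gives a string accepted by $\mathcal T_e$, which therefore has all the required properties. □

**Theorem 2.** *For every learner and every total computable function $g$ there are a number $n$ and finite languages $L_1\subsetneq L_2\subseteq\{0,1\}^*$ with the following properties.*

1. *They have saturated DLGs of size at most $n$, with the same exemplars and with sets of contexts that differ by one element.*
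2. *They have the same sentences of length at most $g(n)$.*
3. *Given all of these sentences in length-lexicographic order, the learner outputs the same hypothesis for both targets.*

*Consequently no learner has characteristic samples whose total length is computably bounded in the size of the target, even for finite targets.*

*Proof.* We define $\theta(\mathcal T)$ as follows. Construct $G_1$ and $G_2$, and let $n$ be the larger of their sizes. Run the learner on the sentences of $L_1$ of length at most $g(n)$, in length-lexicographic order, and answer its queries according to $L_1$. Let $\theta(\mathcal T)$ be the maximum of $g(n)$ and the lengths of the queries. By Lemma 8, $L_1\in\mathcal L_{\rm DLG}$ for every $\mathcal T$. So the learner halts, and $\theta$ is total and computable.

Take $\mathcal T$ from Lemma 9. Its languages $L_1$ and $L_2$ are finite. By (1) they are distinct, but agree on all strings of length at most $\theta(\mathcal T)$. The learner therefore receives the same examples and the same answers for both, which proves the three properties.

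Finally, suppose that characteristic samples were bounded by a computable $g$, which we may take to be nondecreasing. The common input would then include a characteristic sample for each language, so one hypothesis would be correct for both. This is impossible. □

We note three further features of these examples.

First, when sentences arrive in length-lexicographic order, the *number* of examples needed has no computable bound either. Each nonempty prefix $w$ of an accepted string is live, and gives a sentence $h(\#_{T_{\tau(w)}}w)$ of length at most $n(|w|+1)$. The learner in Theorem 2 has therefore seen at least $g(n)/n-2$ distinct sentences.

Secondly, it does not help to let the bound depend on *thickness*, the greatest length of a shortest string of a category, as is done for context-free grammars (Yoshinaka, 2008). The proof of Lemma 8 shows that every nonempty set $\|X\|$, with $X\subseteq F_j$, meets $K$. It thus contains a string of length at most $n$.

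Thirdly, one unnecessary context can be extremely costly. The set $K$ is saturated for $L_1$ and $F_1$. But any DLG $\langle K',L_1,F_2\rangle$ for $L_1$ has an exemplar longer than $(g(n)-n)/2$. Otherwise its data would equal those of $\langle K',L_2,F_2\rangle$, and by Lemma 7 it would generate all of $L_2$. So adding a single context can increase the length of the necessary exemplars by more than any computable function of the size of the grammar.

## 8 Conclusion

We have found two separate obstacles to a polynomial data bound for distributional lattice grammars. A small automaton may have no small grammar: in the worst case, $n$ states require $(\Theta(n))^n$ exemplars. And a small grammar may be hard to identify: even for finite binary languages with saturated grammars, characteristic samples have no computable bound. The exemplars of a saturated grammar settle every question about its own lattice, but they give no indication of whether one more context is needed.

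Theorem 1 uses sixteen letters and the requirement that the table of judgements be correct; we do not know the answer over two letters. Theorem 2 concerns exact identification, and the strings on which its targets differ are very long. It says nothing about approximate learning under a fixed distribution, or about criteria that count the sentences of a chosen sample and ignore their lengths. A positive result will need a change of criterion of this kind, or a smaller class of languages.
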